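\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On the Optimality of Stochastic Gradient MCMC\\ under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) is differentially private when its step sizes have a bounded sum. That bound leaves an error in posterior averages which no number of iterations removes. We show that for Lipschitz, possibly non-convex log-likelihoods, no private algorithm can avoid this error. On the $r$-dimensional torus, the unmodified sampler is minimax optimal among \emph{all} private mechanisms for releasing the posterior in Wasserstein distance. After one smoothing step it is optimal in all kernel norms with decreasing spectrum at once. For $r\ge3$ it beats exact independent posterior draws by a polynomial factor. We also find the constants for individual posteriors on $\R^r$, in the limit of strong privacy. With a reweighted prior, SGLD is exactly optimal for any single posterior average. For any finite family of averages it is within a sharp factor $\pi/2$ of every mechanism built on summed clipped gradients, and for log-concave posteriors it is within a logarithmic factor of every mechanism.
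\end{abstract}

\section{Introduction}

Statistical models are often fitted to records that their owners wish to keep confidential, and differential privacy (DP) limits what the fitted model can reveal about any one of them. Bayesian learning seems well suited to this constraint, because its algorithms are already random. A Bayesian analysis needs more than one random parameter, however. It needs predictions, credible regions and other averages over the posterior.

Stochastic gradient MCMC (SG-MCMC) is the usual way to compute such averages at scale. Wang, Fienberg and Smola \cite{wfs} observed that the noise it injects makes its trajectory private. Li, Chen, Liu and Carin \cite{li} sharpened this with the moments accountant and bounded the mean square error (MSE) of the resulting averages. Their Proposition~5 contains a term of order $L^2\log(1/\delta)/\epsilon^2$, where $L$ is the gradient bound. This term remains however many iterations are run.

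This leaves open whether SG-MCMC is a good way to spend a privacy budget. The remaining error is the Monte Carlo error of a Markov chain that had to stop early, so it looks like a defect of the method. A competing mechanism may read the whole dataset, compute the posterior exactly and perturb the answer in any way. One might also expect exact independent draws to be more useful than a short correlated trajectory.

In this paper we prove lower bounds against such competitors and show that SGLD meets them. Let $\rho$ be the privacy budget and $S=4\rho/L^2$.
\begin{itemize}
\item The least squared $2$-Wasserstein error with which a posterior on the torus can be privately released is of order $1/S$ for $r\le3$, $(\log S)/S$ for $r=4$, and $S^{-2/(r-2)}$ for $r\ge5$. The SGLD sample attains it, while an exact independent sample has error at least of order $S^{-2/r}$. The lower bound comes from a single family of datasets that is hard at every spatial scale (Theorem~\ref{thm:global} and Corollary~\ref{cor:w2}).
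\item For a given posterior and a single test function, the least MSE is asymptotically $\W^2L^2/(2\rho)$, where $\W$ is an optimal transport cost. SGLD attains it after a change of prior that it can learn privately. For several test functions, no use of summed clipped gradients improves on SGLD by more than $\pi/2$. This covers momentum, adaptivity, correlated noise and hidden iterates (Theorem~\ref{thm:local}).
\item The factor $\pi/2$ is sharp. Against unrestricted mechanisms we prove a logarithmic factor, and show that it cannot be replaced by a constant (Theorem~\ref{thm:local} and Proposition~\ref{prop:sharp}).
\end{itemize}
All proofs are in the supplementary material (SM).

\section{Preliminaries}

The parameter $\theta$ lies in $\R^r$ or in the torus $\mathbb T^r=\R^r/\Z^r$. The prior $p$ has a Lipschitz $\nabla\log p$. We identify a record with its log-likelihood $\ell$, a differentiable function of $\theta$. A dataset is a finite multiset $X=\{\ell_1,\dots,\ell_N\}$, and its posterior is $\mu_X\propto p\exp(\sum_i\ell_i)$. We use one symbol for a measure and its density, and write $\mu(f)=\int f\,d\mu$. The norm $|\cdot|$ is Euclidean, and $\|Df\|$ is the Frobenius norm of the Jacobian of $f$.

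A record is \emph{regular} if $|\nabla\ell|\le L$ and $\nabla\ell$ is Lipschitz. A dataset is regular if all its records are. Accuracy is measured only on regular datasets, where gradient clipping has no effect. Convexity is not assumed.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy]
Two datasets are \emph{adjacent} if one is obtained from the other by adding a record. A mechanism $\M$ is $(\epsilon,\delta)$-DP if $\Pr(\M(X)\in A)\le e^\epsilon\Pr(\M(X')\in A)+\delta$ for all adjacent $X,X'$ and all events $A$.
\end{definition}

\subsection{Moments Accountant Method}

Let $D_\lambda$ denote the R\'enyi divergence. The moments accountant \cite{abadi} is
$\alpha_\M(\lambda)=\sup\lambda D_{\lambda+1}(\M(X)\|\M(X'))$, with the supremum over ordered adjacent pairs. A bound $\alpha_\M(\lambda)\le\rho\lambda(\lambda+1)$ for all $\lambda>0$ is called $\rho$-zCDP. It implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP \cite{bs}. Our lower bounds need only one moment.

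\begin{definition}
A mechanism is \emph{$\rho$-private} if $\alpha_\M(1)\le2\rho$. Equivalently, $\chi^2(\M(X)\|\M(X'))\le e^{2\rho}-1$ for all adjacent $X,X'$.
\end{definition}

\subsection{Stochastic Gradient Markov Chain Monte Carlo}

Algorithm~\ref{alg:sgld} is SGLD \cite{wt} with gradient clipping, as in \cite{li}. We normalize the step and the noise so that the limiting diffusion preserves the posterior. Throughout,
\[
\tilde g_i=\frac{\nabla\ell_i}{\max(1,|\nabla\ell_i|/L)},\qquad F_X=\sum_i\tilde g_i,\qquad S=\frac{4\rho}{L^2}.
\]

\begin{algorithm}[h]
\caption{Private SGLD}\label{alg:sgld}
\begin{algorithmic}[1]
\REQUIRE Data $X$, prior $p$, sampling rate $q$, step sizes $\eta_1,\dots,\eta_T$, a public law for $\theta_1$.
\FOR{$t=1,\dots,T$}
\STATE Put each record in the minibatch $J_t$ independently with probability $q$.
\STATE $\theta_{t+1}\leftarrow\theta_t+\eta_t\big(\nabla\log p(\theta_t)+q^{-1}\sum_{i\in J_t}\tilde g_i(\theta_t)\big)+N(0,2\eta_tI)$.
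\ENDFOR
\STATE Return the weighted sample $\hat\mu=\sum_t\eta_t\delta_{\theta_t}/\sum_t\eta_t$.
\end{algorithmic}
\end{algorithm}

The estimator studied in \cite{li} is $\hat\mu(\phi)$. Its schedule $\eta_t\propto t^{-1/3}T^{-2/3}$ keeps $\sum_t\eta_t$ bounded while $\max_t\eta_t\to0$. The corresponding diffusion is
\begin{equation}\label{eq:sde}
d\Theta_s=(\nabla\log p+F_X)(\Theta_s)\,ds+\sqrt2\,d\mathcal W_s .
\end{equation}

\begin{lemma}\label{lem:priv}
Let $\sum_t\eta_t=S$.
\begin{enumerate}
\item[(a)] The trajectory of Algorithm~\ref{alg:sgld} with $q=1$ is $\rho$-zCDP, and so is $(\Theta_s)_{s\le S}$. For every $q$ and every positive integer $\lambda$, the trajectory has
$\alpha(\lambda)\le\rho\lambda(\lambda+1)\exp\big((\lambda+1)^2L^2\max_t\eta_t/(4q^2)\big)$.
\item[(b)] Let $X$ be regular and let $\max_t\eta_t\to0$. The path that stays at $\theta_t$ for time $\eta_t$ can be coupled to $(\Theta_s)_{s\le S}$ so that it converges uniformly in probability.
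\end{enumerate}
\end{lemma}
\begin{proof} See Section~\ref{app:priv} of the SM. \end{proof}

Our subject is the error that remains as $T\to\infty$. From now on, the output of SGLD means its limit under part (b), in which $\hat\mu$ is the occupation measure of \eqref{eq:sde}. By part (a), this limit is itself a $\rho$-zCDP mechanism.

\section{Optimality Analysis for Stochastic Gradient Langevin Dynamics}

We first treat the release of the whole posterior, with non-asymptotic bounds. We then turn to exact constants for given test functions.

\subsection{Utility bounds for the whole posterior}\label{sec:global}

In this subsection $\theta\in\mathbb T^r$, the prior is uniform, and Algorithm~\ref{alg:sgld} starts from the prior with $\sum_t\eta_t=S$. The torus represents the scale of the posterior. For instance, if a posterior has width $N^{-1/2}$ and gradients are of order one, then rescaling gives $L\asymp N^{-1/2}$ and $S\asymp\rho N$.

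For an integer $\beta\ge0$ and $B>0$, let $\mathcal C_{\beta,B}$ be the set of regular datasets for which $\log\mu_X$ and its partial derivatives up to order $\beta$ are bounded by $B$ in absolute value. For a signed measure $\nu$ and a nonincreasing $w:[1,\infty)\to[0,\infty)$, put
\[
\nu_\omega=\nu(e^{2\pi i\omega\cdot\theta}),\qquad
\|\nu\|_w^2=\sum_{\omega\in\Z^r\setminus\{0\}}w(|\omega|)\,|\nu_\omega|^2 .
\]
These norms include the $L^2$ distance, the negative Sobolev norms, and the maximum mean discrepancies of the periodic Gaussian and Mat\'ern kernels. Let $\hat\mu^K$ be $\hat\mu$ with the frequencies $|\omega|>K$ removed.

\begin{theorem}\label{thm:global}
Let $2\beta+r>2$. There are $c,C,S_0>0$, depending only on $r,\beta,B$, such that the following holds for $\rho\le1$ and $S\ge S_0$. Put
\[
K=S^{1/(2\beta+r-2)},\qquad e_w=\frac1S\sum_{0<|\omega|\le K}\frac{w(|\omega|)}{|\omega|^2}.
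\]
\begin{enumerate}
\item[(a)] For every $X\in\mathcal C_{\beta,B}$ and every $w$, SGLD satisfies $\E\|\hat\mu^K-\mu_X\|_w^2\le Ce_w$.
\item[(b)] There is a random dataset $X\in\mathcal C_{\beta,B}$, with finitely many possible values and at most $CK^{r/2}/\sqrt\rho$ records, such that for every $\rho$-private $\M$ and every $w$,
\[
\E\|\M(X)-\mu_X\|_w^2\ge c\,e_w .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{app:global} of the SM. \end{proof}

Neither the estimator nor the hard dataset depends on $w$. One run of SGLD is therefore optimal for all these norms, even against mechanisms designed for just one of them. For the Wasserstein distance no smoothing is needed.

\begin{corollary}\label{cor:w2}
For every $r\ge1$, $\rho\le1$ and $S\ge S_0(r,B)$,
\[
\inf_{\M\ \rho\text{-private}}\ \sup_{X\in\mathcal C_{0,B}}\E\,W_2^2(\M(X),\mu_X)\ \asymp\
\begin{cases}1/S,&r\le3,\\ (\log S)/S,&r=4,\\ S^{-2/(r-2)},&r\ge5,\end{cases}
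\]
with constants depending on $r$ and $B$. The output $\hat\mu$ of Algorithm~\ref{alg:sgld} attains this rate. In contrast, if the release of $n$ independent exact posterior draws is $\rho$-private on $\mathcal C_{0,B}$, then $n\le CS$, and their empirical measure has squared error at least $cS^{-2/r}$.
\end{corollary}
\begin{proof} See Section~\ref{app:global} of the SM. \end{proof}

The hard datasets in the corollary have $O(S^{5/6}/\sqrt\rho)$ records, which is $o(N)$ when $S\asymp\rho N$. The advantage over exact draws also survives post-processing. For $r\ge3$, $\beta\ge1$ and $w\equiv1$, Theorem~\ref{thm:global} gives the rate $S^{-2\beta/(2\beta+r-2)}$. The classical minimax rate for estimating a density from $CS$ independent draws is $S^{-2\beta/(2\beta+r)}$.

The reason is that a regular record moves the log-posterior at frequency $\omega$ by only $O(L/|\omega|)$. Independent draws have noise of the same size at every frequency. The noise of a Langevin trajectory decays like $1/|\omega|$, so it matches the sensitivity at every frequency.

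\begin{remark}\label{rem:approx}
Theorem~\ref{thm:global}(b) also holds for $(\epsilon,\delta)$-DP mechanisms, with $\rho=\epsilon^2\le1$, when $\delta\le cLK^{-r-1}$. This is shown in the proof. In that range SGLD is optimal up to a factor $O(\log(1/\delta))$.
\end{remark}

\subsection{Exact utility constants}\label{sec:local}

Now let $\theta\in\R^r$. Fix bounded, almost everywhere continuous test functions $\Phi=(\phi_1,\dots,\phi_k)$. We consider a sequence of problems $(p,X,L,\rho)$ and suppress its index.

\begin{assumption}\label{ass}
Along the sequence, $X$ is regular, $\rho\to0$ and $S\to\infty$. The densities $\mu_X$ converge locally uniformly to a positive probability density $\mu$. They satisfy a Poincar\'e inequality $\Var_{\mu_X}(g)\le C_P\,\mu_X(|\nabla g|^2)$ with a common constant $C_P$.
\end{assumption}

The limit $\mu$ may be multimodal, as for a tempered posterior. It may also be Gaussian, as for a log-concave posterior rescaled around a public preliminary estimate. The value of $C_P$ does not enter the results.

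Let $\mathcal N$ consist of the datasets obtained by adding at most $S^{-1/3}/L$ regular records to $X$. Their posteriors all converge to $\mu$ (Lemma~\ref{lem:stable}). The normalized local risk is
\[
\mathcal R(\M)=\frac{2\rho}{L^2}\sup_{X'\in\mathcal N}\E\,|\M(X')-\mu_{X'}(\Phi)|^2 .
\]
Competing mechanisms may depend on $X$ and $\mu$. For $f:\R^r\to\R^k$, define
\[
\Lambda(f)=\sum_{j=1}^k\Cov_\mu(\phi_j,f_j),\qquad
\W=\sup\{\Lambda(f): f\text{ Lipschitz},\ \|Df\|\le1\text{ a.e.}\}.
\]
For $k=1$, $\W$ is the $W_1$ cost of transporting the negative part of $(\phi-\mu(\phi))\mu$ to its positive part.

\begin{definition}
A mechanism is \emph{clipping-based} with budget $\rho$ if $\M(X)=\mathcal A(F_X)$, where $\mathcal A$ is a randomized map on bounded Borel vector fields with $D_2(\mathcal A(F)\|\mathcal A(F'))\le2\rho$ whenever $\sup_\theta|F-F'|\le L$.
\end{definition}

Such a mechanism may evaluate the summed gradient exactly and everywhere, and may compute without limit. The only restriction is that its privacy guarantee uses nothing about a record's gradient except the norm bound. Full-batch private SGD, SGLD and stochastic gradient Hamiltonian Monte Carlo are examples, as are their versions with correlated noise.

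Our sampler runs Algorithm~\ref{alg:sgld} with the prior $ap$ and corrects by importance weights $1/a$. A \emph{weight} $a$ is a smooth positive function that is constant outside a compact set. Fix weights $a_1\equiv1,a_2,\dots$ that are dense for the distance $\|\log a-\log a'\|_\infty$, and put $s=S^{1/10}$. A \emph{run with weight $a$} is Algorithm~\ref{alg:sgld} with prior proportional to $ap$, started uniformly in the unit ball, with step sizes summing to $S^{1/20}+s$. It returns the averages $(A,Z)$ of $(\Phi/a,1/a)$ over the last $s$ units of time. Bars denote means over runs.

\begin{algorithm}[h]
\caption{Private SGLD with a reweighted prior}\label{alg:rw}
\begin{algorithmic}[1]
\STATE Let $j_0\le\log S$ be maximal such that $1/\log S\le a_j\le\log S$ for all $j\le j_0$.
\STATE For each $j\le j_0$, make $n=\lceil S^{4/5}\rceil$ runs with weight $a_j$, and compute
$\hat v_j=\frac{s}{2n\bar Z^2}\sum_{i=1}^n|A_i-Z_i\bar A/\bar Z|^2$.
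\STATE Choose $j$ minimizing $\hat v_j$. Make as many new runs with weight $a_j$ as the total time $S$ allows.
\STATE Return $\bar A/\bar Z$ for the new runs.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rw} does not know $\mu$. It is clipping-based and $\rho$-zCDP by Lemma~\ref{lem:priv} and composition, because the privacy cost does not depend on the prior.

\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{ass} holds and $\W>0$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:rw} has $\limsup\mathcal R\le\W^2$.
\item[(b)] For all $r$ and $k$, every sequence of clipping-based mechanisms has $\liminf\mathcal R\ge\frac2\pi\W^2$.
\item[(c)] Every sequence of $\rho$-private mechanisms has
\[
\liminf\mathcal R\ \ge\
\begin{cases}\W^2&\text{if }k=1,\\ \frac2\pi\W^2&\text{if }r=1,\\ c\,\W^2/\log(2+H/\W)&\text{in general.}\end{cases}
\]
Here $c>0$ is an absolute constant, and
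$H=\big\|(\Phi-\mu(\Phi))\,\mu/\gamma\big\|_{L^2(\gamma)}\,\gamma(|\theta-x_0|^4)^{1/4}$
for any positive log-concave probability density $\gamma$ and any $x_0\in\R^r$.
\end{enumerate}
\end{theorem}
\begin{proof} See Sections~\ref{app:upper} and~\ref{app:lower} of the SM. \end{proof}

When $\mu$ is log-concave we can take $\gamma=\mu$. Then $H$ is the standard deviation of $\Phi$ times the radius of the posterior, and the dimension enters only inside the logarithm.

\begin{proposition}\label{prop:sharp}
Let $p=\mu$ be the standard Gaussian, let $X$ be empty, and let $\rho\to0$ and $S\to\infty$.
\begin{enumerate}
\item[(a)] For $r=1$ and each $\zeta>0$, there are $\Phi$ with $\W>0$ and clipping-based mechanisms with $\limsup\mathcal R\le(\frac2\pi+\zeta)\W^2$.
\item[(b)] For each perfect square $k$, there are $r\le k^{\sqrt k}$, $\Phi$ with $\W>0$, and $\rho$-zCDP mechanisms with $\limsup\mathcal R\le Ck^{-1/4}\W^2$, where $C$ is absolute.
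\end{enumerate}
\end{proposition}
\begin{proof} See Section~\ref{app:sharp} of the SM. \end{proof}

Thus $\pi/2$ is the exact worst-case ratio among clipping-based mechanisms. In very high dimension, a mechanism that uses the fact that gradients come from Lipschitz functions can beat that whole class by an unbounded factor.

\section{Examples}

We compute two cases in closed form. For a weight $a$, put
\begin{equation}\label{eq:v}
v(a)=\mu(a)\sup_f\big\{2\Lambda(f)-\mu(a\|Df\|^2)\big\}
=\mu(a)\sup_f\frac{\Lambda(f)^2}{\mu(a\|Df\|^2)},
\end{equation}
with $f$ ranging over $H^1(\mu;\R^k)$. This is the normalized asymptotic variance of SGLD with the fixed weight $a$. In particular $v(1)$ corresponds to the original prior. For $r=k=1$ and $J(x)=\int_x^\infty(\phi-\mu(\phi))\,d\mu$, integration by parts gives $\W=\int|J|$ and $v(1)=\int J^2/\mu$.

\subsection{A Gaussian posterior}

Let $\mu=N(0,I_r)$ and let $\phi$ indicate a half-space through the origin. Averaging over the orthogonal directions reduces to $r=1$, so $\W^2=1/(2\pi)$. The Ornstein--Uhlenbeck autocovariance gives $v(1)=\frac1{2\pi}\int_0^\infty\arcsin(e^{-s})\,ds=\frac{\log2}4$. A linear record shifts the posterior by $L$, so at most $2\rho/L^2$ exact draws can be released.

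\begin{center}
\begin{tabular}{l|c|c}
Method & Normalized MSE & Ratio to the optimum\\\hline
Best private mechanism, and Algorithm~\ref{alg:rw} & $1/(2\pi)$ & $1$\\
SGLD with the original prior & $(\log2)/4$ & $1.089$\\
Average of exact independent draws & $\ge1/4$ & $\ge1.570$
\end{tabular}
\end{center}

Ordinary SGLD does not know the half-space in advance, yet it is within $9\%$ of the optimum for each one.

\subsection{A bimodal posterior}

Let $\mu=\frac12N(-b,1)+\frac12N(b,1)$ with $b\ge1$, and let $\phi=\mathbf 1\{\theta>0\}$. Then $J(x)=\frac12\mu(\theta>|x|)$, so $\W\le(b+1)/2$. Integrating $J^2/\mu$ over $[0,1/b]$ gives $v(1)\ge ce^{b^2/2}/b$. With the original prior the error is exponentially large in $b^2$. Algorithm~\ref{alg:rw} reduces it to the optimal order $b^2$ at the same privacy cost.

\section{Related Work}

The privacy of exact posterior draws is studied in \cite{wfs,dim,zl}, and that of SG-MCMC in \cite{wfs,li,hf,bertazzi}. These papers analyze particular samplers. Foulds et al.\ \cite{foulds} showed that noisy sufficient statistics can be more efficient than a posterior draw in exponential families. Chen, Ding, Majid and McKelvie \cite{cdmm} argue that one should release a description of the posterior, and obtain trade-offs for Gaussian means and linear regression. Langevin diffusion is known to give optimal excess risk in private convex optimization \cite{gtu}. We know of no earlier result showing that a Markov chain is optimal among all private mechanisms for posterior averages.

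The exponent $r-2$ is familiar from the statistics of ergodic diffusions \cite{dr,wz,dgnt}. Our upper bounds in Section~\ref{sec:global} follow that literature and the variance bound of \cite{kv}. The lower bounds there concern an observer who sees only the trajectory. Ours apply to a mechanism that sees all the data and is limited only by privacy.

The reweighted estimator was studied without privacy by Chak, Leli\`evre, Stoltz and Vaes \cite{chak}, who found the optimal weight for $r=k=1$. The identity $\inf_av(a)=\W^2$ is a form of the duality between mass optimization and optimal transport \cite{bb}. The main new content of Section~\ref{sec:local} is the lower bounds and their sharpness.

Our basic inequality, Lemma~\ref{lem:trace}, is a version of the fingerprinting and score attacks \cite{buv,cwz}. Nikolov and Tang \cite{nt} used $\chi^2$ bounds to prove that correlated Gaussian noise is optimal for unbiased mean estimation, and the quantity $\Gamma$ in Section~\ref{app:lower} corresponds to their $\Gamma_2$. The constant $\pi/2$ and its extremal example come from the little Grothendieck inequality \cite{pisier}. The estimate along transport interpolations adapts an idea used for transport densities \cite{santambrogio}.

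\section{Conclusion}

The error floor in the utility bound of \cite{li} is unavoidable for general Lipschitz log-likelihoods. The unmodified sampler releases the posterior at the minimax rate. With a reweighted prior it has the optimal constant for each posterior average, and loses at most $\pi/2$ to any other use of summed clipped gradients.

The results have limits. They concern the error as $T\to\infty$ and do not optimize the number of iterations. The competitors must handle all regular records, so a particular smooth model may allow better mechanisms. The constants of Section~\ref{sec:global} depend on the dimension, and Section~\ref{sec:local} is asymptotic. We have not determined the exact size of the largest gap between clipping-based and unrestricted mechanisms.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:priv}}\label{app:priv}

(a) Given the past, step $t$ is a subsampled Gaussian mechanism with sensitivity $\eta_tL/q$ and variance $2\eta_t$. Put $x=\eta_tL^2/(4q^2)$. For $q=1$ its accountant is at most $\lambda(\lambda+1)x$, for all $\lambda>0$. For general $q$ and integer $\lambda$, it is shown in \cite{mtz} that the accountant is at most $\log\E e^{xI(I-1)}$, where $I\sim\mathrm{Bin}(\lambda+1,q)$. This is at most
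\[
x\,e^{(\lambda+1)^2x}\,\E I(I-1)=\lambda(\lambda+1)\frac{\eta_tL^2}4\,e^{(\lambda+1)^2x}.
\]
Sum over $t$ and use $SL^2/4=\rho$. For \eqref{eq:sde}, adjacent drifts differ by at most $L$, so Girsanov's theorem gives $\alpha(\lambda)\le\lambda(\lambda+1)SL^2/4$.

(b) Use the same initial point and the same Brownian increments. The drift is globally Lipschitz. The accumulated minibatch error is a martingale with second moment at most $(NL/q)^2\sum_t\eta_t^2\to0$. The accumulated error from freezing $\Theta$ during each step tends to zero by continuity of its paths. Doob's and Gr\"onwall's inequalities finish the proof. \qed

\section{Two Basic Inequalities}

The first inequality is standard \cite{kv}. Let $\Theta$ be a stationary Langevin diffusion with law $\nu$, and let $u$ be bounded and vector valued with $\nu(u)=0$. Then
\begin{equation}\label{eq:kv}
\E\Big|\frac1s\int_0^su(\Theta_t)\,dt\Big|^2\le\frac2s\sup_f\big\{2\nu(\langle u,f\rangle)-\nu(\|Df\|^2)\big\}.
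\end{equation}
Indeed, the autocovariance of $u$ is nonnegative by the spectral theorem, and its integral over $[0,\infty)$ equals the supremum.

The second inequality gives all our lower bounds. Let $(P_z)_{z\in[-R,R]^k}$ be a smooth family of positive probabilities on a finite set $\mathcal Y$. Write $\sigma_z=\nabla_z\log P_z$, and assume that $\E_{P_z}\sigma_z\sigma_z^\top\preceq\kappa I$. Draw $z$ with density $\varpi(z)=\prod_jR^{-1}\cos^2(\pi z_j/(2R))$. Then draw $y_1,\dots,y_n$ independently from $P_z$, and let $Y_j$ be the multiset $\{y_1,\dots,y_j\}$.

\begin{lemma}\label{lem:trace}
Let $\Psi$ be an $\R^k$-valued function of multisets in $\mathcal Y$, and let $\M$ be a $\rho$-private mechanism on them with values in $\R^k$. Put $\mathcal E^2=\max_{j\in\{n-1,n\}}\E|\M(Y_j)-\Psi(Y_j)|^2$. Then
\[
\E\langle\Psi(Y_n),\sigma_z(y_n)\rangle\le\Big(\sqrt{\kappa(e^{2\rho}-1)}+\frac{\pi\sqrt k}{nR}\Big)\mathcal E .
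\]
\end{lemma}

\begin{proof}
We may assume $\mathcal E<\infty$. Let $e=\M(Y_n)-\Psi(Y_n)$. The field $\varpi(z)\E[e\mid z]$ vanishes on the boundary of the cube, so its divergence integrates to zero. By symmetry among the $y_i$,
\[
n\,\E\langle e,\sigma_z(y_n)\rangle=-\E\langle e,\nabla\log\varpi(z)\rangle .
\]
Since $\E|\nabla\log\varpi|^2=k\pi^2/R^2$, we get $|\E\langle e,\sigma_z(y_n)\rangle|\le\pi\sqrt k\,\mathcal E/(nR)$.

It remains to bound $\E\langle\M(Y_n),\sigma_z(y_n)\rangle$. Condition on $z$ and on $Y=Y_{n-1}$, and put $u_y(o)=\langle o-\Psi(Y),\sigma_z(y)\rangle$. The score has mean zero, so the conditional expectation equals
\begin{equation}\label{eq:bracket}
\sum_yP_z(y)\big[\E u_y(\M(Y\cup\{y\}))-\E u_y(\M(Y))\big].
\end{equation}
By Cauchy--Schwarz and the $\chi^2$ bound, each bracket is at most $\sqrt{e^{2\rho}-1}\,(\E u_y(\M(Y))^2)^{1/2}$. Also $\sum_yP_z(y)u_y(o)^2\le\kappa|o-\Psi(Y)|^2$. By Jensen's inequality, the mean of \eqref{eq:bracket} is at most $\sqrt{\kappa(e^{2\rho}-1)}\,\mathcal E$. Adding the two bounds proves the lemma.
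\end{proof}

We also use the following identity repeatedly. If $\nu_t\propto e^{th}\nu$, then $\frac{d}{dt}\nu_t(\phi)=\Cov_{\nu_t}(\phi,h)$.

\section{Proofs of Theorem~\ref{thm:global} and Corollary~\ref{cor:w2}}\label{app:global}

In this section constants depend only on $r,\beta,B$.

\subsection*{Upper bound}

Write $\mu=\mu_X$, so that $e^{-B}\le\mu\le e^B$. Starting from the uniform law instead of $\mu$ increases the expectation of a nonnegative quantity by at most a factor $e^B$. Apply \eqref{eq:kv} to $u=e^{2\pi i\omega\cdot\theta}-\mu_\omega$, and use $\mu(\|Df\|^2)\ge e^{-B}\int\|Df\|^2$. Parseval's identity gives
\[
\E|\hat\mu_\omega-\mu_\omega|^2\le\frac CS\sum_{j\ne0}\frac{|\mu_{\omega+j}-\mu_\omega\mu_j|^2}{|j|^2}
\le\frac{C}S\Big(\sum_{l\ne\omega}\frac{|\mu_l|^2}{|l-\omega|^2}+|\mu_\omega|^2\Big).
\]
Among subsets of $\Z^r\setminus\{0\}$ with no more elements than $\{0<|j|\le R\}$, this set has the largest sum of $|j|^{-2}$. Applying this to the level sets of $w$ gives, for every $l$,
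\[
\sum_{\omega\ne0,l}\frac{w(|\omega|)}{|l-\omega|^2}\le\sum_{\omega\ne0}\frac{w(|\omega|)}{|\omega|^2}.
\]
We also have $\sum_l|\mu_l|^2\le C$ and $\sum_{\omega\ne0}w(|\omega|)|\mu_\omega|^2\le Cw(1)$. Hence, for every nonincreasing $w$,
\begin{equation}\label{eq:raw}
\E\|\hat\mu-\mu\|_w^2\le\frac CS\sum_{\omega\ne0}\frac{w(|\omega|)}{|\omega|^2}.
\end{equation}
Applied to $w\mathbf 1_{[1,K]}$, this bounds the contribution of $|\omega|\le K$ by $Ce_w$. Since $\sum_\omega|\omega|^{2\beta}|\mu_\omega|^2\le C$, the other frequencies contribute at most
$Cw(K)K^{-2\beta}=Cw(K)K^{r-2}/S\le Ce_w$. This proves (a).

\subsection*{Lower bound}

We hide an independent fingerprinting problem in each frequency band. The \emph{levels} are the numbers $m\in\{1,3,9,\dots\}$ with $m\le c_0K$. The small constant $c_0$ is fixed below, and $S_0$ is then chosen so that $c_0K\ge1$.

\paragraph{Wave packets.}
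For each of the $m^r$ points $x\in(m^{-1}\Z/\Z)^r$, put
\[
\psi_x(\theta)=\prod_{l=1}^r\frac1m\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{2\pi ij(\theta_l-x_l)},\qquad
\varphi_x(\theta)=\psi_x(\theta)\cos\big(2\pi(2m-1)\theta_1\big).
\]
Here $\theta_l$ is the $l$th coordinate of $\theta$. The Fej\'er kernels $\psi_x$ are nonnegative and satisfy $\sum_x\psi_x=1$ and $\int\psi_x=m^{-r}$. The spectrum of $\varphi_x$ lies in
\[
A_m=\{\omega:\ m\le|\omega_1|\le3m-2,\ \ |\omega_l|<m\text{ for }l\ge2\}.
\]
These sets are disjoint for distinct levels and do not contain $0$. By Parseval's identity,
\begin{equation}\label{eq:packet}
\int\varphi_x^2=\frac12\Big(\frac{2m^2+1}{3m^3}\Big)^r\ge cm^{-r}.
\end{equation}
Jensen's inequality gives $(\sum_xc_x\varphi_x)^2\le\sum_xc_x^2\psi_x$, so $\int(\sum_xc_x\varphi_x)^2\le m^{-r}\sum_xc_x^2$. By duality, every signed measure $\nu$ satisfies
\begin{equation}\label{eq:frame}
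\sum_x\nu(\varphi_x)^2\le m^{-r}\sum_{\omega\in A_m}|\nu_\omega|^2 .
\end{equation}

\paragraph{The random dataset.}
To a sign vector $y\in\{\pm1\}^{m^r}$ we associate the record
\[
\ell_y=b_m\sum_xy_x\varphi_x,\qquad b_m=\frac L{6\pi m\sqrt r}.
\]
It is bounded by $b_m$ and has degree at most $3m$ in each variable. By Bernstein's inequality it is regular. Let $P_z$ make the signs independent with means $z_x\in[-\frac12,\frac12]$. The score has coordinates $(y_x-z_x)/(1-z_x^2)$, so we may take $\kappa=4/3$.

Put $n_m=\lceil m^{r/2}/\sqrt\rho\,\rceil$. Independently at each level, draw $z\sim\varpi$ with $R=1/2$. Then draw $n_m$ or $n_m-1$ records from $P_z$, according to a fair coin. Let $X$ contain the records of all levels. Its size is at most $CK^{r/2}/\sqrt\rho$.

By Bernstein's inequality, the total log-likelihood of level $m$ and its derivatives up to order $\beta$ are bounded by
\[
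Cm^\beta n_mb_m\le Cm^{\beta+r/2-1}S^{-1/2}=C(m/K)^{\beta+r/2-1}.
\]
The exponent is at least $1/2$, so the sum over levels is at most $C\sqrt{c_0}$. Choose $c_0$ to make this at most $B/2$. After normalizing the density we get $X\in\mathcal C_{\beta,B}$. The same bounds hold if signs are replaced by numbers in $[-1,1]$.

\paragraph{One level.}
Fix $m$ and condition on the records of the other levels. Apply Lemma~\ref{lem:trace} with $k=m^r$ and $n=n_m$, to the targets $\Psi_x=\mu_X(\varphi_x)$ and their estimates $\M(X)(\varphi_x)$. The $x$th term on its left side is
\[
\tfrac12\,\E\big[\Psi_x|_{y_{n,x}=1}-\Psi_x|_{y_{n,x}=-1}\big].
\]
As $y_{n,x}$ moves through $[-1,1]$, the derivative of $\Psi_x$ is $b_m$ times the posterior variance of $\varphi_x$. That variance is at least $e^{-B}\int\varphi_x^2$. By \eqref{eq:packet}, the left side is therefore at least $cL/m$.

The factor on the right side of the lemma is at most $C\sqrt\rho$. Hence $\mathcal E^2\ge cL^2/(m^2\rho)=c'/(Sm^2)$. Both sample sizes have probability $1/2$, so \eqref{eq:frame} gives
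\begin{equation}\label{eq:band}
\E\sum_{\omega\in A_m}|\M(X)_\omega-(\mu_X)_\omega|^2\ge c\,m^{r-2}/S .
\end{equation}

\paragraph{All levels.}
Let $R_m=\max_{\omega\in A_m}|\omega|$. Then $R_1=1$ and $m\le R_m\le3m\sqrt r$. Summing \eqref{eq:band} over the disjoint bands gives
\[
\E\|\M(X)-\mu_X\|_w^2\ge\frac cS\sum_mw(R_m)\,m^{r-2}.
\]
Assign each $\omega$ with $0<|\omega|\le K$ to the largest level with $R_m\le|\omega|$. Then $m\le|\omega|\le Cm$ and $w(|\omega|)\le w(R_m)$. So $Se_w\le C\sum_mw(R_m)m^{r-2}$, which proves (b).

For Remark~\ref{rem:approx}, truncate each estimate of $\Psi_x$ to $[-1,1]$. Then $|u_y|\le4m^r$ in \eqref{eq:bracket}. Under $(\epsilon,\delta)$-DP, each bracket is at most $(e^\epsilon-1)\E|u_y(\M(Y))|+8\delta m^r$. If $\delta\le cLK^{-r-1}$ with $c$ small, the last term is at most half of our lower bound on the left side. The rest of the proof is unchanged. \qed

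\subsection*{The Wasserstein distance}

Let $\|\cdot\|_{-1}$ be the norm with $w(t)=t^{-2}$. We use two comparisons for probability measures on the torus \cite{peyre}. If $\nu\ge e^{-B}$, then $W_2(\nu,\nu')\le C\|\nu-\nu'\|_{-1}$. If $\nu,\nu'\le e^B$, then $\|\nu-\nu'\|_{-1}\le CW_2(\nu,\nu')$.

Convolve both $\hat\mu$ and $\mu_X$ with $N(0,tI)$. This moves each by at most $\sqrt{rt}$ in $W_2$ and preserves the lower bound on $\mu_X$. The first comparison and \eqref{eq:raw} give
\[
\E W_2^2(\hat\mu,\mu_X)\le Ct+\frac CS\sum_{\omega\ne0}|\omega|^{-4}e^{-4\pi^2t|\omega|^2}.
\]
Taking $t=1/S$ for $r\le4$ and $t=S^{-2/(r-2)}$ for $r\ge5$ proves the upper bound.

For the lower bound, use Theorem~\ref{thm:global}(b) with $\beta=1$ if $r\le4$ and with $\beta=0$ if $r\ge5$. Note that $\mathcal C_{1,B}\subset\mathcal C_{0,B}$. Replace the output of $\M$ by a $W_2$-nearest one of the finitely many possible posteriors. This preserves privacy and at most doubles the distance to $\mu_X$. The second comparison then bounds the squared error below by $cS^{-1}\sum_{0<|\omega|\le K}|\omega|^{-4}$, which has the stated order.

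Finally, compare the empty dataset with the single record $L\cos(2\pi\theta_1)/(2\pi)$. For $n$ exact draws the divergence $D_2$ is at least $cnL^2$, so $n\le CS$. Any $n$ balls of radius $cn^{-1/r}$ cover at most half of $\mu_X$. Hence a measure with $n$ atoms has squared error at least $cn^{-2/r}$. \qed

\section{Proof of Theorem~\ref{thm:local}(a)}\label{app:upper}

We use two standard facts \cite[Chapter~4]{bgl}. A Poincar\'e inequality implies exponential concentration of Lipschitz functions. Multiplying a density by $a$ multiplies its Poincar\'e constant by at most $\sup a/\inf a$.

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{ass}, let $\nu\propto e^V\mu_X$ with $\Lip(V)\to0$. Then $\nu\to\mu$ locally uniformly, and eventually $\nu$ has Poincar\'e constant at most $4C_P$. Moreover $\Cov_\nu(\Phi,h)\to\Cov_\mu(\Phi,h)$ for every Lipschitz $h$.
\end{lemma}

\begin{proof}
By Scheff\'e's lemma $\mu_X\to\mu$ in total variation, so the medians of $|\theta|$ are bounded. Exponential concentration gives $\mu_X(e^{c|\theta|})\le C$. Normalize $V(0)=0$. Then $\mu_X(e^V)\to1$, so $\nu\to\mu$ locally uniformly. The measures $\nu$ also have uniformly bounded exponential moments, which gives convergence of the covariances.

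For a bounded Lipschitz $g$, choose a constant $b$ with $\mu_X((g-b)e^{V/2})=0$. The Poincar\'e inequality of $\mu_X$, applied to $(g-b)e^{V/2}$, gives
\[
\|g-b\|_{L^2(\nu)}\le\sqrt{C_P}\,\big(\|\nabla g\|_{L^2(\nu)}+\tfrac12\Lip(V)\|g-b\|_{L^2(\nu)}\big).
\]
Once $\sqrt{C_P}\Lip(V)\le1$, the last term can be absorbed into the left side.
\end{proof}

The lemma holds for every sequence $V$. Its conclusions are therefore uniform over $\Lip(V)\le S^{-1/3}$, and in particular over $\mathcal N$. The limit $\mu$ inherits the Poincar\'e inequality.

\paragraph{The best weight.}
We claim that $\inf_av(a)=\W^2$. The inequality $v(a)\ge\W^2$ is immediate from \eqref{eq:v}. For the converse, fix $\zeta\in(0,1)$. Consider the convex set of weights $a=\zeta+(1-\zeta)b$, where $b\ge0$ is smooth and compactly supported and $\mu(b)=1$. For mean-zero $f\in H^1(\mu;\R^k)$, put $Q(a,f)=2\Lambda(f)-\mu(a\|Df\|^2)$.

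Since $a\ge\zeta$, $Q$ is negative outside a ball that does not depend on $a$. This ball is weakly compact. On it, $Q$ is concave and weakly upper semicontinuous in $f$, and affine in $a$. Under these conditions the minimax theorem \cite{fan} allows the infimum and supremum to be exchanged, so
\[
\inf_av(a)\le\sup_f\inf_aQ(a,f)\le\sup_f\big\{2\Lambda(f)-(1-\zeta)\operatorname{ess\,sup}\|Df\|^2\big\}=\frac{\W^2}{1-\zeta}.
\]
This proves the claim. By \eqref{eq:v}, $v$ is continuous under uniform changes of $\log a$. Hence $\inf_jv(a_j)=\W^2$.

\paragraph{Passing to the limit.}
Take any sequence $X'\in\mathcal N$ and put $\nu=\mu_{X'}$. Define $\Lambda_\nu$ and $v_\nu$ with $\nu$ in place of $\mu$. For every fixed weight,
\begin{equation}\label{eq:usc}
\limsup v_\nu(a)\le v(a).
\end{equation}
To see this, take near-maximizers $f_\nu$ with $\nu(f_\nu)=0$ and $\nu(a\|Df_\nu\|^2)=1$. By Lemma~\ref{lem:stable} they are bounded in $L^2(\nu)$ and in $H^1_{\rm loc}$. Along a subsequence of any given subsequence, they converge weakly in $H^1_{\rm loc}$ to some $f\in H^1(\mu)$ with $\mu(a\|Df\|^2)\le1$. The part of $\Lambda_\nu(f_\nu)$ coming from $\{|\theta|\le R\}$ converges. The remainder is at most $C\nu(|\theta|>R)^{1/2}$. Thus $\Lambda_\nu(f_\nu)\to\Lambda(f)$, which gives \eqref{eq:usc}.

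\paragraph{One run.}
Let $\tilde O$ hide powers of $\log S$, uniformly in $j\le j_0$. A run with weight $a_j$ has invariant law proportional to $a_j\nu$. The Poincar\'e constant of this law is $\tilde O(1)$, and so is the density of the initial law with respect to it. After time $S^{1/20}$ the run is therefore within $S^{-3}$ of stationarity in total variation, for large $S$. The variables $|A|$, $Z$ and $1/Z$ are bounded by $\tilde O(1)$.

Put $U=A-\nu(\Phi)Z$ and $u_j=\frac s2\E|U|^2/(\E Z)^2$. At stationarity we have $\E U=0$ and $\E Z=1/\nu(a_j)$, and \eqref{eq:kv} gives $u_j\le v_\nu(a_j)$. For the actual run it follows that
\[
|\E U|\le S^{-2},\qquad u_j\le v_\nu(a_j)+o(1).
\]

\paragraph{The algorithm.}
By Hoeffding's inequality, except with probability $o(1/S)$, all empirical first and second moments of $(A,Z)$ in Step~2 are within $S^{-1/3}$ of their means. On that event $\hat v_j=u_j+\tilde O(sS^{-1/3})=u_j+o(1)$ for all $j\le j_0$. The chosen index then has $u_j\le\min_iu_i+o(1)$.

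Step~2 uses time $\tilde O(S^{9/10})$, so Step~3 makes $n'=(1-o(1))S/s$ runs. The final error is $\bar U/\bar Z$. Given the chosen index, $\E|\bar U|^2\le\E|U|^2/n'+S^{-4}$. Also $\bar Z=(1+o(1))\E Z$ except with probability $o(1/S)$. The error is never larger than $2\|\Phi\|_\infty$, so the exceptional events are negligible. Since $2\rho/L^2=S/2$, the normalized MSE is at most $(1+o(1))\min_{j\le j_0}u_j+o(1)$. As $j_0\to\infty$, \eqref{eq:usc} bounds its upper limit by $\inf_jv(a_j)=\W^2$. \qed

\section{Proof of Theorem~\ref{thm:local}(b) and (c)}\label{app:lower}

A \emph{design} is a symmetric, finitely supported law $P_0$ on $\R^k$ with identity covariance. We write $\xi\sim P_0$ and $G\sim N(0,I_k)$. Normalized sums of random sign vectors are designs that converge to $G$ in $W_1$. Hence for every $\tau<\sqrt{2/\pi}$ some design satisfies
\begin{equation}\label{eq:design}
\E|\langle\xi,e\rangle|\ge\tau|e|\qquad\text{for all }e\in\R^k .
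\end{equation}

Given a design and $\zeta\in(0,1)$, put $P_z(y)=P_0(y)(1+\langle y,z\rangle)$ on its support. Choose $R$ so small that $|\langle y,z\rangle|\le\zeta$ for $z\in[-R,R]^k$. Then we may take $\kappa=1/(1-\zeta)$, and $P_z(y)\sigma_z(y)=P_0(y)y$. Take $n=\lceil\pi\sqrt k/(\zeta R\sqrt{2\rho})\rceil$. Then $n=O(\rho^{-1/2})$, which is negligible compared with the radius $S^{-1/3}/L=S^{1/6}/(2\sqrt\rho)$ of $\mathcal N$. Since $\E\xi=0$, Lemma~\ref{lem:trace} reads
\begin{equation}\label{eq:local}
\E\sum_yP_0(y)\big\langle\Psi(Y_{n-1}\cup\{y\})-\Psi(Y_{n-1}),\,y\big\rangle
\le\sqrt{2\rho}\,\big((1-\zeta)^{-1/2}+\zeta+o(1)\big)\mathcal E .
\end{equation}

\subsection*{Clipping-based mechanisms}

We apply \eqref{eq:local} to vector fields that are not gradients, on which the mechanism has no accuracy guarantee. We choose them so that their random sum is very close to the gradient field of a regular dataset.

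Fix $f$ with $\|Df\|\le1$. By mollification it suffices to treat smooth $f$ with Lipschitz $Df$. Fix a design satisfying \eqref{eq:design}. The convex set $\{\E[\xi v_\xi^\top]:v_y\in\R^r,\ |v_y|\le1\}$ of $k\times r$ matrices has support function $M\mapsto\E|M^\top\xi|$. If $M_l$ are the columns of $M$, Jensen's inequality gives
\[
\E|M^\top\xi|\ge\Big(\sum_l(\E|\langle M_l,\xi\rangle|)^2\Big)^{1/2}\ge\tau\|M\| .
\]
So this set contains $\tau Df(\theta)$ for every $\theta$. Choose the representation $(v_y)$ of least Euclidean norm. It is Borel in $\theta$, and it is odd in $y$ by symmetry. We obtain vector fields with
\begin{equation}\label{eq:fields}
|v_y|\le1,\qquad\E v_\xi=0,\qquad\E[\xi v_\xi^\top]=\tau Df .
\end{equation}

For a multiset $Y$ of size at most $n$, let $\Sigma=\sum_{y\in Y}y$. Let $X_Y$ be $X$ together with $\lceil|\Sigma|\rceil$ equal records whose sum is $L\tau\langle f,\Sigma\rangle$. These records are regular, and $X_Y\in\mathcal N$ eventually. Put $\Psi(Y)=\mu_{X_Y}(\Phi)$. By Lemma~\ref{lem:stable}, the left side of \eqref{eq:local} is $L(\tau\Lambda(f)+o(1))$. By the same lemma, all values of $\Psi$ lie in one ball of radius $O(nL)=O(L/\sqrt\rho)$. Project the output of $\mathcal A$ onto this ball. This preserves privacy and does not increase its error on any $X_Y$.

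Apply \eqref{eq:local} to the $\rho$-private mechanism $Y\mapsto\mathcal A(F'_Y)$, where $F'_Y=F_X+L\sum_{y\in Y}v_y$. We have
\[
F'_Y-F_{X_Y}=L\sum_{y\in Y}\Delta_y,\qquad\Delta_y=v_y-\tau Df^\top y .
\]
By \eqref{eq:fields}, $\sum_yP_z(y)\Delta_y=0$ for every $z$. Let $N_y$ be the multiplicity of $y$ in $Y_j$, where $j\in\{n-1,n\}$. The fields $\Delta_y$ are bounded and finite in number, so
\[
\E\sup_\theta|F'_{Y_j}-F_{X_{Y_j}}|\le CL\sum_y\E|N_y-jP_z(y)|\le CL\sqrt n .
\]
Join the two fields by steps of supremum norm at most $L$. Each step changes the output law by at most $\sqrt{e^{2\rho}-1}$ in total variation. The expected total variation distance between $\mathcal A(F'_{Y_j})$ and $\mathcal A(F_{X_{Y_j}})$ is therefore $O(\sqrt{n\rho})=O(\rho^{1/4})$. Squared errors are bounded by $O(L^2/\rho)$ after the projection, so
\[
\frac{2\rho}{L^2}\,\mathcal E^2\le\mathcal R(\M)+O(\rho^{1/4}).
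\]
Now \eqref{eq:local} gives $\liminf\mathcal R^{1/2}\ge\tau\Lambda(f)/((1-\zeta)^{-1/2}+\zeta)$. Let $\zeta\to0$ and $\tau\to\sqrt{2/\pi}$, and take the supremum over $f$. This proves (b).

\subsection*{All mechanisms}

Define a seminorm on $\R^k$ and a constant by
\[
|y|_*=\sup_{\Lip(h)\le1}\Cov_\mu(\langle y,\Phi\rangle,h),\qquad\Gamma=\sup_{\text{designs}}\E|\xi|_* .
\]
Fix a design. For each $y$ in its support, choose a mollified $1$-Lipschitz $h_y$ that attains $|y|_*$ up to $\zeta$. Let $X_Y=X\cup\{Lh_y:y\in Y\}$, which lies in $\mathcal N$ eventually. Apply \eqref{eq:local} to $\Psi(Y)=\mu_{X_Y}(\Phi)$ and the mechanism $Y\mapsto\M(X_Y)$. By Lemma~\ref{lem:stable}, its left side is at least $L(\E|\xi|_*-\zeta-o(1))$. Letting $\zeta\to0$ gives
\[
\liminf\mathcal R\ge\Gamma^2 .
\]
It remains to compare $\Gamma$ with $\W$.

If $k=1$, the design $\xi=\pm1$ gives $\Gamma\ge\W$. If $r=1$, the fields in \eqref{eq:fields} are derivatives of $1$-Lipschitz functions $h_y$. Then $\E[\xi h_\xi]=\tau f$ up to a constant, so $\Gamma\ge\tau\Lambda(f)$. Hence $\Gamma\ge\sqrt{2/\pi}\,\W$.

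For the general case assume $H<\infty$, and put $R_\gamma=\gamma(|\theta-x_0|^4)^{1/4}$. Let $u\in L^2(\gamma)$ be real valued with $\gamma(u)=0$. Let $g$ be smooth and Lipschitz, let $b>0$, and put $\psi=(|\nabla g|-b)_+$. We claim that
\begin{equation}\label{eq:trunc}
\gamma(ug)\le b\sup_{\Lip(h)\le1}\gamma(uh)+\sqrt2\,R_\gamma\,\|u\|_{L^2(\gamma)}\|\psi\|_{L^4(\gamma)} .
\end{equation}

Let $\Pi$ be the optimal plan from $u_-\gamma$ to $u_+\gamma$ for the cost $|x-x'|^\chi$, where $\chi\in(1,2)$. Let $u_t\gamma$ be the image of $\Pi$ under $x_t=(1-t)x+tx'$. For log-concave $\gamma$, the functional $\nu\mapsto\gamma((d\nu/d\gamma)^2)$ is convex along such interpolations \cite[Theorem~9.4.12]{ags}. Hence $\|u_t\|_{L^2(\gamma)}\le\|u\|_{L^2(\gamma)}$. Now
\[
\gamma(ug)=\int(g(x')-g(x))\,d\Pi\le b\int|x-x'|\,d\Pi+\int_0^1\!\!\int|x-x'|\,\psi(x_t)\,d\Pi\,dt .
\]
We bound the last term by Cauchy--Schwarz, using
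\[
\int|x-x'|^2d\Pi\le2\gamma(|\theta-x_0|^2|u|)\le2R_\gamma^2\|u\|_{L^2(\gamma)},\qquad
\gamma(\psi^2u_t)\le\|\psi\|_{L^4(\gamma)}^2\|u\|_{L^2(\gamma)} .
\]
As $\chi\to1$, H\"older's inequality and dominated convergence show that $\int|x-x'|\,d\Pi$ tends to the optimal $W_1$ cost. Kantorovich duality then gives \eqref{eq:trunc}.

Fix a smooth $f$ with $\|Df\|\le1$ and a number $t>0$. Apply \eqref{eq:trunc} with
\[
u=\langle G,\Phi-\mu(\Phi)\rangle\,\mu/\gamma,\qquad g=\langle G,f\rangle,\qquad b=1+t .
\]
For each $\theta$, $|\nabla g(\theta)|=|Df(\theta)^\top G|$ is $1$-Lipschitz in $G$ and has mean at most $1$. Gaussian concentration gives
\[
\E\psi(\theta)^4\le\int_0^\infty4x^3e^{-(t+x)^2/2}\,dx\le8e^{-t^2/2}.
\]
Take expectations in \eqref{eq:trunc}, using Cauchy--Schwarz and $\E|G|_*\le\Gamma$. The left side has mean $\Lambda(f)$. Taking the supremum over $f$, we get
\[
\W\le(1+t)\Gamma+3He^{-t^2/8}.
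\]
The choice $t^2=8\log(2+6H/\W)$ gives $\W\le2(1+t)\Gamma$, which proves (c). \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Put $\Delta=\sup_{\Lip(h)\le1}|\Cov_\mu(\Phi,h)|$. Consider the mechanism
\[
\M(X')=\mu(\Phi)+\sum_i\Cov_\mu(\Phi,\ell_i)+N\Big(0,\frac{L^2\Delta^2}{2\rho}I_k\Big),
\]
where the sum is over the $L$-Lipschitz records of $X'$. It is $\rho$-zCDP. For $X'\in\mathcal N$, put $V=\sum_i\ell_i$ and $\nu_t\propto e^{tV}\mu$. The second derivative of $\nu_t(\Phi)$ has norm at most $2\|\Phi\|_\infty\Var_{\nu_t}(V)$, which is $O(S^{-2/3})$ by Lemma~\ref{lem:stable}. The squared bias is thus $O(S^{-4/3})=o(1/S)$, and $\mathcal R(\M)\to k\Delta^2$.

\paragraph{Part (a).}
Take a design $P_0$, and smooth probability densities $b_y$ on $\R$ with disjoint compact supports. Put $J=\sum_yP_0(y)\,y\,b_y$ and $\Phi=-J'/\mu$. Then $\Cov_\mu(\Phi,h)=\int Jh'$, so
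\[
\W=\E|\xi|,\qquad\Delta=\sup_{|e|=1}\E|\langle\xi,e\rangle| .
\]
Replace the sum in $\M$ by $\int JF_{X'}$. This changes nothing on regular datasets, and makes the mechanism clipping-based. As the design tends to $G$, the ratio $k\Delta^2/\W^2$ tends to $\frac2\pi\,k/(\E|G|)^2$. This tends to $2/\pi$ as $k\to\infty$.

\paragraph{Part (b).}
Let $k=l^2$. Index the coordinates of $\R^r$ by the nonempty sets $I\subset\{1,\dots,k\}$ with $|I|\le l$, so that $r\le k^l$. For $x\in\{0,1\}^r$ put $y_j(x)=\prod_{I\ni j}(-1)^{x_I}$. If $x$ is uniform, then $y(x)$ is uniform on $\{\pm1\}^k$. Let $U$ be independent of $x$ and uniform in the ball of radius $1/4$. Define $\Phi$ by requiring
\[
\mu(\Phi h)=\E[y(x)h(x+U)]\qquad\text{for all bounded }h .
\]
It is bounded, almost everywhere continuous, and has mean zero.

We first show $\Delta\le1$. For a $1$-Lipschitz $h$, let $\bar h(y)=\E[h(x+U)\mid y(x)=y]$. Flipping the single coordinate $x_I$ flips exactly the signs $y_j$ with $j\in I$. Hence $|\bar h(y)-\bar h(y')|\le1+d(y,y')/l$, where $d$ is the Hamming distance. The function $g(y)=\min_{y'}\{\bar h(y')+d(y,y')/l\}$ satisfies $0\le\bar h-g\le1$, and it changes by at most $1/l$ when one sign is flipped. The Efron--Stein inequality gives $\Var(g)\le k/(4l^2)=1/4$. Also $\Var(\bar h-g)\le1/4$, so $\Var(\bar h)\le1$. By Bessel's inequality, $|\E[y\bar h(y)]|\le1$.

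Next we bound $\W$ from below. Let $\varsigma:\R\to[-1,1]$ equal $1$ up to $1/4$, equal $-1$ from $3/4$ on, and be linear in between. With $R=l^{1/4}$, put
\[
f_j(\theta)=\Big(1-\frac{\operatorname{dist}(\theta,\{0,1\}^r)}R\Big)_+\ \prod_{I\ni j}\varsigma(\theta_I).
\]
Where the first factor is positive, at most $16R^2$ coordinates of $\theta$ lie in $(1/4,3/4)$. Each of them affects at most $l$ of the products, with slope at most $4$. Therefore
\[
\|Df\|\le16R\sqrt l+\sqrt k/R=17\,l^{3/4}\qquad\text{a.e.}
\]
At the point $x+U$ the products equal $y(x)$ and the first factor is at least $3/4$. So $\Lambda(f)\ge3k/4$, and $\W^2\ge ck^{5/4}$. Since $\limsup\mathcal R(\M)\le k$, the claim follows. \qed

\end{document}
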